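# Optimal Convergence Rates and Finite Convergence for Cuts from Decision-Diagram-Free Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast cuts from decision-diagram-free (DD-free) sets convexify the decision-diagram relaxation of a bounded mixed-integer nonlinear program (MINLP). Qiu and Davarnia proved that the associated cut closures converge in the limit, without bounding the number of rounds. For their box-maximal DD-free sets, we prove that the Hausdorff error after $t$ rounds is $O(1/t)$. We also determine, up to an absolute constant, the worst-case number of rounds needed to reach a given tolerance. The lower bounds hold for every method that convexifies one diagram at a time in the original variables. The order $1/t$ is retained by classical intersection cuts from all bases, and by a cutting-plane algorithm in which $t$ counts individual cuts. Finally, after one variable is added per coordinate, the same boxes yield the exact convex hull in $2n+1$ rounds in dimension $n$, with no covering condition.

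**Key words:** decision diagrams; mixed-integer nonlinear programs; $S$-free sets; intersection cuts; cut closures; convergence rates

## 1. Introduction

Cutting-plane methods for MINLPs usually treat nonlinear constraints one at a time. Qiu and Davarnia [21] relax each constraint by an interval decision diagram (IDD), which represents a finite union of boxes. A convex set whose interior avoids this union is called DD-free and can be used to derive cuts. Their main theorem states that, under a local covering condition, repeated rounds of such cuts converge to the convex hull of those points of the initial polytope that belong to all the diagrams.

That theorem is proved by compactness. It gives no bound on the number of rounds and does not distinguish among the DD-free sets constructed in [21]. It also does not cover classical intersection cuts or provide termination.

We address these four points through one observation: the facets of all box-maximal DD-free sets lie on a fixed finite family of hyperplanes. A convex function that bends only near these hyperplanes measures the progress of each round and gives the optimal rate. Adding its summands to the formulation as new variables makes convergence finite.

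### 1.1. Review of Relevant Work

Intersection cuts are due to Balas [5]. The convergence theorem of [21, Section 4.2] follows those of Averkov [3] for fixed families of forbidden sets and of Bienstock et al. [8] for distance-oracle balls. In integer programming, Owen and Mehrotra [19] proved convergence in the limit for variable disjunctions, and Del Pia and Weismantel [14] proved it for split closures of rational polyhedra. These theorems give no rates. Convergence need not be finite [11].

The closest quantitative results that we know are those of Basu et al. [7]. For variable disjunctions, they give an instance with no finite cutting-plane proof, although accuracy $\varepsilon$ takes only $O(\log(1/\varepsilon))$ cuts. They also give three-dimensional instances, with a vertex at horizontal distance $1/h$ from a lattice point, that need $\Omega(h)$ cuts. Our lower bounds also exploit slow progress near almost feasible points. We know of no earlier matching upper and lower rates for the closures studied here.

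Finite convergence is classical for facial disjunctive programs [6, 17]. For general integer variables it can be restored by binary extended formulations [1, 13] or by cutting-plane trees [9]. Section 5 uses the facial principle and the standard behavior of closures on faces, for which see [12]. Its contribution is a lifting with only $n$ new variables that makes all box disjunctions facial.

Several other tools are borrowed. Tracking a convex function along repeated convex combinations is familiar from bi-martingales [2] and from games for curvature flow [18]. Section 3.3 uses the maximum-volume argument behind Auerbach bases and barycentric spanners [4], together with a local norm in the style of Dikin [15]. Cones with an apex outside the polytope appear in Porembski's cone adaptation [20].

### 1.2. Contributions

Let $\Delta$ be the largest variable range. Let $\Lambda$ be the sum, over the variables, of the range times the number of distinct label endpoints.

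*Rates in the original variables.* For box-maximal oracles such as the one in [21], the error after $t$ rounds is $O(1/t)$, and tolerance $\varepsilon$ is reached in

$$O\!\left(\frac{\Lambda}{\varepsilon}\log\frac{2\Delta}{\varepsilon}\right)$$

rounds (Theorem 1). No oracle can improve either bound in the worst case by more than an absolute constant factor (Proposition 1 and Theorem 4). The order $1/t$ also holds for classical intersection cuts (Theorem 2) and for individual cuts (Theorem 3). The ball oracles of [21] can be slower, with error $\Omega(t^{-1/2})$ (Proposition 2).

*Finite convergence.* With $n$ additional variables, the exact hull is reached in $2n+1$ rounds (Theorem 5). This bound is independent of the number of diagrams, their sizes, and the numerical data.

Section 2 fixes the setting and gives an example. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats finite convergence, and Section 6 concludes.

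## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $(s)_+=\max\{s,0\}$. The distance $d(x,S)$ and the closed ball $B(x,r)$ refer to the $\ell_\infty$-norm. A box is a product of closed intervals, possibly unbounded. A maximum over the empty set is $-\infty$.

### 2.2. Problem Formulation

An IDD is a layered acyclic graph with a root, a terminal, and $n$ layers of arcs labeled by compact intervals. Each root–terminal path defines a box, the product of its labels. The solution set is the union of these path boxes. The width is the largest number of nodes in a layer.

We are given a nonempty polytope $P$ and finitely many IDDs with nonempty solution sets $S^k$, $k\in K$. Fix a domain $\mathcal D=\prod_i[a_i,b_i]\supseteq P$, with $a_i<b_i$, such that all labels of layer $i$ lie in $[a_i,b_i]$.

A convex set $C$ is *DD-free for $S^k$* if $\operatorname{int}C\cap S^k=\emptyset$. A DD-free box is *box-maximal* if no DD-free box strictly contains it. An *oracle* $C^k(\cdot)$ returns $\emptyset$ on $S^k$. At every other point $x\in\mathbb R^n$, it returns a DD-free set with $x$ in its interior. The *cut closures* of [21] are $P_0=P$ and

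$$P_{t+1}=\bigcap_{x\in\operatorname{ext}P_t}\ \bigcap_{k\in K}\operatorname{conv}\bigl(P_t\setminus\operatorname{int}C^k(x)\bigr),\tag{1}$$

with $P_{t+1}=\emptyset$ if $P_t=\emptyset$. Define

$$\rho(x)=\max_{k\in K}d(x,S^k),\qquad Q_\varepsilon=\{x\in P:\rho(x)\le\varepsilon\},\qquad Q=Q_0=P\cap\bigcap_{k\in K}S^k .$$

A *relaxation sequence* is a decreasing sequence of compact convex sets that starts at $P$ and whose members contain $Q$. The closures (1) form such a sequence.

The *local covering condition* requires every $\bar x\notin S^k$ to have an open neighborhood $U$ with $U\subseteq\operatorname{int}C^k(y)$ for all $y\in U$. The theorem of [21, Section 4.2] states that this condition implies $\bigcap_tP_t=\operatorname{conv}Q$.

We measure the progress of a relaxation sequence by

$$T(\varepsilon)=\min\{t:P_t\subseteq\operatorname{conv}Q_\varepsilon\}\qquad\text{and, if }Q\ne\emptyset,\qquad h_t=\max_{x\in P_t}d(x,\operatorname{conv}Q).$$

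Thus $h_t$ is the Hausdorff distance between $P_t$ and $\operatorname{conv}Q$. The following error bound links the two measures.

**Lemma 1.** *If $Q\neq\emptyset$, there is $\kappa\ge1$ such that $d(x,\operatorname{conv}Q)\le\kappa\rho(x)$ for all $x\in P$.*

*Proof.* For a choice $\pi$ of one path box from each IDD, let $\rho_\pi(x)$ be the largest distance from $x$ to a chosen box. There are finitely many choices, and $\rho=\min_\pi\rho_\pi$.

Suppose that the chosen boxes have a common point in $P$. By Hoffman's theorem [16], the distance to the solution set of a consistent linear system is at most a constant times the largest violation. Hence $d(x,Q)\le\kappa_\pi\rho_\pi(x)$ on $P$ for some $\kappa_\pi$. If they have no common point in $P$, then $\rho_\pi$ has a positive minimum on $P$, and the same inequality holds because $P$ is bounded. Take $\kappa=\max\{1,\max_\pi\kappa_\pi\}$. ∎

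### 2.3. Grid Boxes

Let $E_i$ consist of $a_i$, $b_i$, and the endpoints of all labels in layer $i$ of the IDDs. Set

$$m_i=|E_i|,\qquad\Delta=\max_i(b_i-a_i),\qquad\Lambda=\sum_{i\in[n]}m_i(b_i-a_i).$$

If the IDDs share a partition of each variable domain into at most $m$ parts, then $\Lambda\le2nm\Delta$, whatever their number and widths.

A *grid box* is a full-dimensional box whose endpoints in coordinate $i$ lie in $E_i\cup\{\pm\infty\}$. For $r>0$, let $R(x,r)$ be the smallest grid box containing $B(x,r)$.

**Lemma 2.**

1. *If $0<r\le d(x,S^k)$, then $R(x,r)$ is DD-free for $S^k$.*
2. *Every full-dimensional box-maximal DD-free box is a grid box.*
3. *$R(x,r)$ contains $\prod_i[x_i-w_i,x_i+w_i]$, where $w_i=\max\{r,d(x_i,E_i)\}$.*

*Proof.* A label $[e,e']$ meets an open interval $(l,u)$ exactly when $e<u$ and $e'>l$. Since $e,e'\in E_i$, these conditions are unchanged when $l$ is rounded down and $u$ is rounded up to $E_i\cup\{\pm\infty\}$. Outward rounding therefore preserves DD-freeness of a full-dimensional box, which proves parts 1 and 2. For part 3, each finite endpoint of $R(x,r)$ in coordinate $i$ belongs to $E_i$ and is at distance at least $r$ from $x_i$. ∎

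**Definition 1 (Grid covering condition).** For $x\notin S^k$, put $R^k(x)=R(x,d(x,S^k))$. An oracle family satisfies the *grid covering condition* if $C^k(x)\supseteq R^k(x)$ for all $k$ and all $x\notin S^k$.

The sequential box expansion of [21, Section 5.2] returns a box-maximal set containing $B(x,d(x,S^k))$, in time linear in the size of the IDD. By Lemma 2, it satisfies this condition for every facet ordering. It is the oracle used in the experiments of [21].

### 2.4. Illustrative Example

The strongest operation that uses one diagram at a time is

$$\Gamma(X)=\bigcap_{k\in K}\operatorname{conv}(X\cap S^k).$$

This operator is monotone, and $\Gamma^t(P)\supseteq\operatorname{conv}Q$ for all $t$. Suppose that each step of a method adds only inequalities valid for $P_t\cap S^k$, where $k$ may vary with the inequality. Then induction gives

$$P_t\supseteq\Gamma^t(P)\qquad\text{for all }t.\tag{2}$$

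In particular, (2) holds for the closures (1) with any oracles. A planar instance shows that no such method beats the order $1/t$.

**Proposition 1.** *Let $\mathcal D=[-1,1]^2$ and $P=\{x\in\mathcal D:x_1+x_2\le\frac12\}$. For $k=1,2$, let $S^k=\{x\in\mathcal D:x_k\in\mathbb Z\}$. Every relaxation sequence satisfying (2) has $\max_{P_t}(x_1+x_2)\ge1/(t+2)$ and $h_t\ge1/(2t+4)$.*

*Proof.* Suppose that $\Gamma^t(P)$ contains $(s,0)$ and $(0,s)$, where $s>0$, and put $s'=s/(1+s)$. The point $(s',0)$ lies in $\Gamma^t(P)\cap S^2$, because the origin belongs to $Q$. It also lies on the segment between $(0,s)$ and $(1,-1)$, both of which belong to $\Gamma^t(P)\cap S^1$. Hence $(s',0)\in\Gamma^{t+1}(P)$, and symmetrically $(0,s')\in\Gamma^{t+1}(P)$.

Starting from $s=\frac12$, we obtain $(1/(t+2),0)\in\Gamma^t(P)$. Since $x_1+x_2\le0$ on $Q$, both claims follow. ∎

## 3. Convergence Rates of Cut Closures

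We first convert a one-round inequality into rank bounds. We then verify that inequality for the closures (1) and for classical intersection cuts. The last subsection replaces rounds by individual cuts.

### 3.1. General Descent Results

**Definition 2 (Descent).** A relaxation sequence *descends at tolerance $\varepsilon>0$ with time constant $\tau>0$* if there is a continuous $\phi:\mathcal D\to[0,1]$ with the following property. For all $c\in\mathbb R^n$, $\mu>0$, and $t\ge0$, the function $F(x)=c^\top x+\mu\phi(x)$ satisfies

$$\max_{P_{t+1}}F\le\max\Bigl\{\max_{Q_\varepsilon}F,\ \max_{P_t}F-\frac\mu\tau\Bigr\}.\tag{3}$$

**Lemma 3.** *Suppose that a relaxation sequence descends at tolerance $\varepsilon$ with time constant $\tau$.*

1. *If $Q_\varepsilon=\emptyset$, then $P_t=\emptyset$ for $t>\tau$.*
2. *If $\varepsilon<\Delta$, then $T(2\varepsilon)\le\lceil2\tau\rceil\lceil\log_2(\Delta/\varepsilon)\rceil$.*
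3. *If $Q\ne\emptyset$ and descent holds at every $\varepsilon>0$ with $\tau=\Theta/\varepsilon$, where $\Theta\ge\Delta$, then $h_t\le18\kappa\Theta/(t+1)$ for all $t$.*

*Proof.* Iterating (3) gives

$$\max_{P_{t+N}}F\le\max\Bigl\{\max_{Q_\varepsilon}F,\ \max_{P_t}F-\frac{N\mu}\tau\Bigr\}.$$

Taking $c=0$ and $\mu=1$ proves part 1.

Now assume $Q_\varepsilon\neq\emptyset$. Write $z_t$ and $z^\varepsilon$ for the maxima of $c^\top x$ over $P_t$ and $Q_\varepsilon$. Since $0\le\phi\le1$, we have $z_{t+N}\le\mu+\max\{z^\varepsilon,z_t-N\mu/\tau\}$. If $z_t>z^\varepsilon$, choose $\mu=\tau(z_t-z^\varepsilon)/N$. This gives

$$z_{t+N}-z^\varepsilon\le\frac\tau N\,(z_t-z^\varepsilon)_+ ,\tag{4}$$

which is trivial when $z_t\le z^\varepsilon$.

For part 2, the case $Q_\varepsilon=\emptyset$ follows from part 1. Otherwise put $N=\lceil2\tau\rceil$, $j=\lceil\log_2(\Delta/\varepsilon)\rceil$, and $\theta=2^{-j}$. By (4), $z_{jN}\le(1-\theta)z^\varepsilon+\theta z_0$ for every $c$. Comparing support functions yields

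$$P_{jN}\subseteq\operatorname{conv}\bigl((1-\theta)Q_\varepsilon+\theta P\bigr).$$

Each point of $(1-\theta)Q_\varepsilon+\theta P$ lies in $P$ and within distance $\theta\Delta\le\varepsilon$ of $Q_\varepsilon$. As $\rho$ is $1$-Lipschitz, such a point lies in $Q_{2\varepsilon}$.

For part 3, let $z^*=\max_Qc^\top x$, so that $h_t=\max_{\|c\|_1=1}(z_t-z^*)$. For $\|c\|_1=1$, Lemma 1 gives $z^*\le z^\varepsilon\le z^*+\kappa\varepsilon$. Hence (4) implies $h_{t+N}\le\kappa\varepsilon+\Theta h_t/(N\varepsilon)$. Taking the infimum over $\varepsilon$ gives

$$h_{t+N}^2\le4\kappa\Theta h_t/N.$$

We use induction on $t$, starting from $h_0\le\Delta$. For $t\ge1$, put $s=\lfloor t/2\rfloor$ and $N=t-s$. Then $N(s+1)\ge\frac29(t+1)^2$, and therefore

$$h_t^2\le\frac{4\kappa\Theta\cdot18\kappa\Theta}{N(s+1)}\le\Bigl(\frac{18\kappa\Theta}{t+1}\Bigr)^2 .\qquad∎$$

### 3.2. Rates for Box-Maximal DD-Free Sets

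Define the convex piecewise-linear function

$$\phi_\varepsilon(x)=\frac1\Lambda\sum_{i\in[n]}\sum_{e\in E_i}\max\Bigl\{x_i-e,\ e-x_i,\ \frac\varepsilon2\Bigr\}-\text{const},$$

where the constant makes its minimum over $\mathcal D$ zero. Each summand is $1$-Lipschitz in $x_i$, so $\phi_\varepsilon$ maps $\mathcal D$ into $[0,1]$.

A *piece* is an affine function that agrees with $\phi_\varepsilon$ on a nonempty open set. Each piece arises by selecting one of the three expressions in every summand, and $\phi_\varepsilon$ is the maximum of its pieces. There are at most $2m_i$ breakpoints in coordinate $i$, so the number of pieces is at most

$$L=\prod_{i\in[n]}(2m_i+1).$$

The next lemma shows that no piece is accurate both at $x$ and at a point outside the interior of its grid box.

**Lemma 4.** *Let $\ell$ be a piece of $\phi_\varepsilon$, let $r\ge\varepsilon$, and let $w\notin\operatorname{int}R(x,r)$. Then $\phi_\varepsilon(v)-\ell(v)\ge\varepsilon/(2\Lambda)$ for some $v\in\{x,w\}$.*

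*Proof.* There are $i$ and $e\in E_i$ with $x_i+\varepsilon\le e\le w_i$ or $w_i\le e\le x_i-\varepsilon$. By symmetry, assume the former. The function $\Lambda(\phi_\varepsilon-\ell)$ is a sum of nonnegative terms, one for each summand. Consider the term of $(i,e)$.

If $\ell$ selects the decreasing expression, that expression is nonpositive at $w$, so the term is at least $\varepsilon/2$ at $w$. Otherwise the selected expression is at most $\varepsilon/2$ at $x$, where the summand equals $e-x_i\ge\varepsilon$. The term is then at least $\varepsilon/2$ at $x$. ∎

**Theorem 1 (Convergence rate of cut closures).** *Under the grid covering condition, the closures (1) have the following properties.*

1. *If $\varepsilon>0$ and $Q_\varepsilon=\emptyset$, then $P_t=\emptyset$ for $t>2\Lambda/\varepsilon$.*
2. *For $0<\varepsilon\le\Delta$,*
$$T(\varepsilon)\le\Bigl\lceil\frac{8\Lambda}\varepsilon\Bigr\rceil\Bigl\lceil\log_2\frac{2\Delta}\varepsilon\Bigr\rceil .$$
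3. *If $Q\neq\emptyset$, then for all $t\ge0$,*
$$h_t\le\frac{36\kappa\Lambda}{t+1}.$$

*Proof.* We show descent at every $\varepsilon>0$ with $\phi=\phi_\varepsilon$ and $\tau=2\Lambda/\varepsilon$. The claims then follow from Lemma 3, applied at tolerance $\varepsilon/2$ for part 2.

Let $y\in P_{t+1}$, and choose a piece $\ell$ with $\ell(y)=\phi_\varepsilon(y)$. The affine function $g(v)=c^\top v+\mu\ell(v)$ satisfies $g\le F$ and $g(y)=F(y)$. Let $x$ be an extreme point of $P_t$ that maximizes $g$. If $x\in Q_\varepsilon$, then $F(y)\le g(x)\le\max_{Q_\varepsilon}F$.

Otherwise $d(x,S^k)>\varepsilon$ for some $k$. By (1) and the grid covering condition,

$$y\in\operatorname{conv}\bigl(P_t\setminus\operatorname{int}R^k(x)\bigr).$$

Hence some $w\in P_t\setminus\operatorname{int}R^k(x)$ has $g(w)\ge g(y)$. Lemma 4 provides $v\in\{x,w\}\subseteq P_t$ with

$$F(v)\ge g(v)+\frac{\mu\varepsilon}{2\Lambda}\ge F(y)+\frac\mu\tau .$$

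This proves (3). ∎

Taking $S^k=\{x\in\mathcal D:x_k\in\mathbb Z\}$, with integer bounds on $x_k$, gives the rate $O(1/t)$ for the variable-disjunction closures of any mixed-integer linear program over a polytope. This quantifies the convergence proved in [19]. Proposition 1 shows that the order is exact.

The same proof applies to arbitrary oracles and recovers the theorem of [21] in full, with a rank bound.

**Corollary 1.** *Consider any oracle family, and let $0<\varepsilon<\Delta$ and $0<r\le\Delta$. Suppose that every $x\in P\setminus Q_\varepsilon$ satisfies $B(x,2r)\subseteq C^k(x)$ for some $k$. Then*

$$T(2\varepsilon)\le\lceil12n\Delta^2/r^2\rceil\,\lceil\log_2(\Delta/\varepsilon)\rceil.$$

*Under the local covering condition, such an $r$ exists for every $\varepsilon$.*

*Proof.* Lemma 4 holds for any grid. Replace each $E_i$ by a subdivision of $[a_i,b_i]$ with mesh at most $r$ and at most $3\Delta/r$ points. The new value of $\Lambda$ is at most $3n\Delta^2/r$, and $P\cap\operatorname{int}R(x,r)\subseteq\operatorname{int}B(x,2r)$. The preceding proof, with $\phi_r$ and $R(x,r)$, gives descent at tolerance $\varepsilon$ with $\tau=6n\Delta^2/r^2$. Now apply Lemma 3.

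For the last claim, the neighborhoods $U$ from the local covering condition cover the compact set $\{x\in P:\rho(x)\ge\varepsilon\}$. By the Lebesgue number lemma, there is $r>0$ such that each ball $B(x,2r)$ centered in this set lies in one such $U$. This $U$ contains $x$ and hence lies in the corresponding $C^k(x)$. ∎

Since $\bigcap_{\varepsilon>0}\operatorname{conv}Q_\varepsilon=\operatorname{conv}Q$ by compactness, the corollary gives $\bigcap_tP_t=\operatorname{conv}Q$.

### 3.3. Rates for Classical Intersection Cuts

Let $P_t$ be described by finitely many inequalities $\alpha_h^\top y\le\beta_h$, with slacks $s_h(y)=\beta_h-\alpha_h^\top y$. A *basis* $I$ is a set of $n$ linearly independent rows. It determines a basic solution $v$, possibly infeasible, and rays $r^j$, $j\in I$, such that

$$y=v+\sum_{j\in I}s_j(y)\,r^j\qquad\text{for all }y.$$

If $v\notin S^k$, let $\gamma$ be the gauge of $C^k(v)-v$. The classical intersection cut [5] is

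$$\sum_{j\in I}\gamma(r^j)\,s_j(y)\ge1 .\tag{5}$$

It is valid for $P_t\cap S^k$, since a point of $P_t$ that violates it has $\gamma(y-v)<1$. The *intersection-cut closures* start from $P$, and each round appends (5) for all bases and all $k$ with $v\notin S^k$.

We first select a basis adapted to a given point.

**Lemma 5.** *For every $y\in P_t$, some basis $I$ satisfies $y\pm s_j(y)r^j\in P_t$ for all $j\in I$.*

*Proof.* Write $s_h=s_h(y)$. For $\eta>0$, choose a basis $I$ that maximizes the absolute determinant of the vectors $\alpha_j/(s_j+\eta)$, $j\in I$. Any row has the expansion $\alpha_h=-\sum_{j\in I}(\alpha_h^\top r^j)\alpha_j$. Cramer's rule and maximality give

$$|\alpha_h^\top r^j|\,(s_j+\eta)\le s_h+\eta .$$

One basis is chosen for a sequence $\eta\downarrow0$. For this basis, $|\alpha_h^\top r^j|s_j\le s_h$ for all rows $h$ and all $j\in I$, which is the claim. ∎

**Theorem 2 (Convergence rate of intersection cuts).** *Under the grid covering condition, all conclusions of Theorem 1 hold for the intersection-cut closures, with $25n^2\Lambda$ in place of $\Lambda$.*

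*Proof.* We prove descent with $\tau=50n^2\Lambda/\varepsilon$. Let

$$\psi(s)=|s|-\varepsilon\ln(1+|s|/\varepsilon),\qquad\text{so that}\qquad|\psi'|\le1,\quad\psi''(s)=\frac{\varepsilon}{(\varepsilon+|s|)^2}.$$

Take $\phi(x)=\Lambda^{-1}\sum_i\sum_{e\in E_i}\psi(x_i-e)$, shifted to have minimum zero on $\mathcal D$. This function is convex and maps $\mathcal D$ into $[0,1]$.

It suffices to consider $y\in P_{t+1}\setminus Q_\varepsilon$. Choose $k$ with $d(y,S^k)>\varepsilon$, and define

$$w_i=\max\{\varepsilon,d(y_i,E_i)\},\qquad\|u\|_y=\max_i|u_i|/w_i .$$

By Lemma 2, the box $W=\{x:\|x-y\|_y\le1\}$ is DD-free for $S^k$. Take the basis from Lemma 5, with basic solution $v$, and put $u^j=s_j(y)r^j$. We claim that

$$\sum_{j\in I}\|u^j\|_y\ge\tfrac12 .$$

Suppose not. Then $\|v-y\|_y<\frac12$, so $B(v,\varepsilon/2)\subseteq W$ and $d(v,S^k)\ge\varepsilon/2$. Thus $C^k(v)\supseteq R(v,\varepsilon/2)$. Moreover, $\max\{\varepsilon/2,d(v_i,E_i)\}\ge w_i/2$ for every $i$. Part 3 of Lemma 2 now gives $\gamma(u)\le2\|u\|_y$ for all $u$. The left side of (5) at $y$ is therefore less than $1$, contradicting $y\in P_{t+1}$.

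By the claim, a suitably shortened $u^j$ is a vector $u$ with $y\pm u\in P_t$ and $|u_i|=w_i/(2n)$ for some $i$. Let $e\in E_i$ be nearest to $y_i$. On the interval with endpoints $y_i-e\pm u_i$, we have $\varepsilon+|s|\le\frac52w_i$, and hence $\psi''(s)\ge4\varepsilon/(25w_i^2)$. All other summands of $\phi$ are convex, so

$$\frac{F(y+u)+F(y-u)}2-F(y)\ge\frac\mu\Lambda\cdot\frac12\cdot\frac{4\varepsilon}{25w_i^2}\cdot\frac{w_i^2}{4n^2}=\frac\mu\tau .$$

This proves (3), and Lemma 3 applies. ∎

### 3.4. A Cutting-Plane Algorithm

One closure round may contain very many cuts. We now show that the order $1/t$ survives when $t$ counts individual cuts. Assume $Q\neq\emptyset$, fix $c$ with $\|c\|_1=1$, and let $z^*=\max_Qc^\top x$.

The algorithm maintains a polytope $X$, initially $P$, and runs phases with $\varepsilon=\Delta,\Delta/2,\Delta/4,\dots$. Within a phase, put

$$F(x)=c^\top x+\frac\varepsilon2\phi_\varepsilon(x),\qquad\sigma=\frac{\varepsilon^2}{4\Lambda}.$$

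For a point $y$, let $g_y(x)=c^\top x+\frac\varepsilon2\ell(x)$, where $\ell$ is a piece of $\phi_\varepsilon$ with $\ell(y)=\phi_\varepsilon(y)$.

**Algorithm 1 (One phase).** Repeat the following until the phase ends. Find $y$ maximizing $c^\top x$ over $X$. Let $s$ be the largest integer multiple of $\sigma$ strictly below $F(y)$, and call Enforce$(g_y,s)$.

The procedure Enforce$(g,s)$ repeats these steps.

1. Find a vertex $x$ of $X$ that maximizes $g$. If $g(x)\le s$, return.
2. If $\rho(x)\le\varepsilon$, abandon all pending calls and end the phase with output $x$.
3. Choose $k$ with $d(x,S^k)>\varepsilon$, and find $w$ maximizing $g$ over $X\setminus\operatorname{int}R^k(x)$. If $g(w)\le s$, add the cut $g\le s$ to $X$ and return.
4. Choose $v\in\{x,w\}$ with $F(v)\ge g(v)+\sigma$, and call Enforce$(g_v,s+\sigma)$.

Step 3 solves at most $2n$ linear programs, one for each facet of the box. Its cut is valid for $X\cap S^k$ and separates $x$. The point in Step 4 exists by Lemma 4.

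**Theorem 3 (Number of cuts).** *The phase with tolerance $\varepsilon$ ends with a point $x\in Q_\varepsilon$ such that $c^\top x\ge\max_{x'\in X}c^\top x'-\varepsilon$. For every $0<\eta\le\Delta$, the bound $\max_Xc^\top x$ is at most $z^*+\eta$ after at most*

$$168\,L\kappa^2\Lambda/\eta$$

*calls to Enforce. The number of cuts is at most the number of calls, and the number of linear programs is $O(n)$ times the number of calls.*

*Proof.* Fix a phase, and let $z^0$ be the bound at its start. Each call Enforce$(g,s)$ begins with a point of $X$ that violates $g\le s$. For an outermost call this point is $y$. For a nested call it is $v$, since $g_v(v)=F(v)>s+\sigma$.

Once a call returns, $g\le s$ holds on $X$ from then on. Pending calls have distinct values of $s$. Hence no pair $(g,s)$ is called twice in the phase.

There are at most $L$ functions $g$. Each level $s$ is a multiple of $\sigma$ in $[z^*-\sigma,\ z^0+\varepsilon/2]$, and $\sigma\le\varepsilon/2$. The number of calls in the phase is thus at most

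$$L\bigl((z^0-z^*+\varepsilon)/\sigma+1\bigr).\tag{6}$$

Every pass through Steps 1–4 returns, ends the phase, or makes a new call. So the phase ends, and the number of passes is at most twice the number of calls.

At the end of the phase, let $y$ be the point that started the current outermost call. The output $x$ satisfies $F(x)\ge g(x)>s\ge F(y)-\sigma$. Therefore $c^\top x\ge c^\top y-\varepsilon$, which proves the first claim.

By Lemma 1, the bound after the phase is at most $z^*+2\kappa\varepsilon$. Consequently every phase, including the first, starts with $z^0-z^*\le4\kappa\varepsilon$. Then (6) is at most $21L\kappa\Lambda/\varepsilon$. All phases down to tolerance $\varepsilon$ make at most $42L\kappa\Lambda/\varepsilon$ calls in total. The first phase with $2\kappa\varepsilon\le\eta$ has $\varepsilon>\eta/(4\kappa)$, which gives the stated count. ∎

The algorithm does not need to know $\kappa$. Although $L$ is exponential in $n$, the exponent of $1/\eta$ is one in every dimension. By Proposition 1, it cannot be lowered.

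## 4. Lower Bounds

We show that the dependence of Theorem 1 on all its parameters is optimal. We then show that its conclusion can fail under the local covering condition alone.

### 4.1. Arbitrary DD-Free Sets

**Theorem 4 (Worst-case optimality).** *Let $n\ge2$ and $M\ge1$ be integers, and let $0<\varepsilon\le1/8$. There is an instance with $P=\mathcal D$, with $2n-1$ IDDs of width at most two, and with $\Delta=4M$ and $\max_im_i=4M+4$, on which every relaxation sequence satisfying (2) has*

$$T(\varepsilon)>\frac{\Lambda}{3200\,\varepsilon}\log_2\frac\Delta\varepsilon .$$

*Moreover, Lemma 1 holds with $\kappa=\Delta/\varepsilon$, and $h_t\ge\kappa\Lambda/(3200\,t)$ for some $t\ge1$.*

*Proof.* Put $q=n-1$ and $\delta=2\varepsilon\le\frac14$. Write points as $(x,z)$ in $P=\mathcal D=[-2M,2M]^q\times[0,4M]$. Let

$$O=\{\pm M,\pm2M\},\qquad Z=\mathbb Z\cap(-M,M),\qquad V^\pm=O\cup(Z\pm\delta).$$

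The solution sets are

$$S^{i,\pm}=\{(x,z)\in\mathcal D:x_i\in V^\pm\}\qquad(i\in[q]),$$

$$S^0=\{(x,z)\in\mathcal D:z=0\text{ or }|x_i|\le M-\tfrac12\text{ for some }i\}.$$

Each $S^{i,\pm}$ has an IDD of width one. The set $S^0$ has one of width two, whose state records whether the label $[-M+\frac12,M-\frac12]$ has been used. We have $m_i=4M+4$ for $i\le q$ and $m_n=2$. Hence $\Lambda\le40qM^2$.

*Nearly feasible points.* Distinct points of $V^+\cup V^-$ are at least $4\varepsilon$ apart, and $V^+\cap V^-=O$. If $\rho(x,z)\le\varepsilon$, then every $x_i$ is within $\varepsilon$ of $O$, so $|x_i|>M-\frac12+\varepsilon$. Considering the distance to $S^0$ then gives $z\le\rho(x,z)$.

It follows that $z\le\varepsilon$ on $\operatorname{conv}Q_\varepsilon$ and that $\operatorname{conv}Q=[-2M,2M]^q\times\{0\}$. The distance to $\operatorname{conv}Q$ is $z\le\Delta$, so $\kappa=\Delta/\varepsilon$ is admissible.

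*One block of rounds.* Let $X=\Gamma^{t_0}(P)$ contain $[-M,M]^q\times[0,\eta]$ for some $\eta>0$. Put $V=\{\pm M\}\cup(Z+\delta)\cup(Z-\delta)$ and

$$H_t(x)=\eta\Bigl(1-\frac{\|x\|_2^2+2\delta t}{qM^2}\Bigr)_+ .$$

We claim that $\Gamma^t(X)$ contains $\{x\}\times[0,H_t(x)]$ for all $x\in V^q$. This is clear for $t=0$. Assume it for $t$, and fix $x\in V^q$. The segment $\{x\}\times[0,H_{t+1}(x)]$ lies in $\Gamma^t(X)$. It also lies in $S^0$, because either some $|x_i|\le M-\frac12$, or all $|x_i|=M$ and $H_{t+1}(x)=0$.

Next consider $S^{i,+}$; the case of $S^{i,-}$ is symmetric. If $x_i\in V^+$, the segment lies in $S^{i,+}$. Otherwise, the two neighbors $v'<x_i<v''$ of $x_i$ in $V$ belong to $V^+$ and satisfy $(x_i-v')(v''-x_i)\le2\delta$. Replace $x_i$ by $v'$ and $v''$ to obtain $x'$ and $x''$, and write $x=\lambda x'+(1-\lambda)x''$. Then

$$\lambda\|x'\|_2^2+(1-\lambda)\|x''\|_2^2\le\|x\|_2^2+2\delta .$$

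Convexity of the positive part gives $\lambda H_t(x')+(1-\lambda)H_t(x'')\ge H_{t+1}(x)$. The segment therefore lies in $\operatorname{conv}(\Gamma^t(X)\cap S^{i,+})$, which proves the claim.

Take $N=\lfloor qM^2/(4\delta)\rfloor$, so that $N\ge qM^2/(16\varepsilon)\ge\Lambda/(640\varepsilon)$. At $x=\pm(\delta,\dots,\delta)$, we have $H_N(x)\ge7\eta/16$. Hence $(0,7\eta/16)\in\Gamma^N(X)$. Averaging this point with the points of $\operatorname{conv}Q$ shows that

$$\Gamma^N(X)\supseteq[-M,M]^q\times[0,\eta/5].$$

*Iteration.* Starting from $\eta=\Delta$, we find a point with $z=\Delta5^{-j}$ in $\Gamma^{jN}(P)$ for every $j$. For $j=\lceil\log_5(\Delta/\varepsilon)\rceil-1$, this point is outside $\operatorname{conv}Q_\varepsilon$. Since $\Delta/\varepsilon\ge32$, we have $j\ge\frac15\log_2(\Delta/\varepsilon)$, and the bound on $T(\varepsilon)$ follows. Finally, $h_N\ge\Delta/5\ge\kappa\Lambda/(3200N)$. ∎

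Thus, in the worst case, the linear-time box oracle of [21] is within an absolute constant factor of exact convexification of each set $P_t\cap S^k$.

### 4.2. $\ell_p$-Ball-Maximal DD-Free Sets

The $\ell_p$-ball oracle of [21] returns the largest DD-free $\ell_p$-ball centered at the query point. It satisfies the local covering condition, but it can be much slower than boxes.

**Proposition 2.** *Let $\mathcal D=[-2,2]\times[0,2]^2$, and consider the single set $S=\{x\in\mathcal D:x_2x_3=0\}$, represented by two path boxes. Let $P=\{(s,z,z):|s|\le1,\ 0\le z\le\frac12\}$. Under the grid covering condition, $P_1=\operatorname{conv}Q$. For the $\ell_p$-ball oracle with any $p\in[1,\infty]$, we have $h_t\ge1/(64\sqrt t)$ for all $t\ge1$.*

*Proof.* Identify $(s,z,z)$ with $(s,z)$. Then $Q=[-1,1]\times\{0\}$, and $h_t$ is the largest $z$ on $P_t$. A point of height $z>0$ has $\ell_p$-distance $z$ from $S$. Its grid box is $\mathcal D$, and $P\setminus\operatorname{int}\mathcal D=Q$. This proves the first claim.

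For balls, fix $t$ and put $\eta=h_t$. We show that $P_{t+j}$ contains the graph over $[-1,1]$ of

$$H_j(s)=\tfrac\eta4(1-s^2-j\eta^2)_+ .$$

By convexity, $P_t$ contains $(0,\eta/2)$ and hence the graph of $\frac\eta2(1-|s|)\ge H_0(s)$. This settles $j=0$.

The interior of each ball used from round $t$ on lies in an open slab $\{l<s<u\}$ of width at most $2\eta$. Points outside the slab are retained. For $s\in[-1,1]$ inside it, put $s'=\max\{l,-1\}$ and $s''=\min\{u,1\}$. The graph points of $H_j$ above $s'$ and $s''$ avoid the interior of the ball, as each lies outside the slab or in $Q$. Since $(s-s')(s''-s)\le\eta^2$, their chord has height at least $H_{j+1}(s)$ at $s$. This completes the induction, and so

$$h_{t+j}\ge\tfrac14h_t(1-jh_t^2).$$

In particular, $h_{t+1}\ge\frac3{16}h_t$ for all $t$.

Now fix $t\ge1$ and let $\theta=(2t)^{-1/2}$. We may assume $h_t\le\theta$. The first index $t_0$ with $h_{t_0}\le\theta$ has $h_{t_0}\ge3\theta/16$. Hence $h_t\ge h_{t_0}/8\ge1/(64\sqrt t)$. ∎

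For $p<\infty$, these balls touch both path boxes and are already $\ell_p$-ball-maximal by the criteria of [21, Section 5.3.1]. The radial expansion of [21] therefore leaves them unchanged.

## 5. Finite Convergence via Lifted DD-Free Sets

Proposition 1 rules out finite convergence in the original variables. We now add one variable per coordinate and lift each DD-free box by an explicit formula.

For $i\in[n]$, let

$$f_i(s)=\sum_{e\in E_i}|s-e|,\qquad\Pi_i=\operatorname{conv}\{(e,f_i(e)):e\in E_i\}.$$

The polygon $\Pi_i$ is the convex hull of the graph of $f_i$ over $[a_i,b_i]$. Write $f(x)=(f_i(x_i))_{i\in[n]}$ and

$$\Pi=\{(x,y)\in\mathbb R^{2n}:(x_i,y_i)\in\Pi_i\text{ for all }i\}.$$

Every point of $\Pi$ satisfies $y\ge f(x)$.

A *cell* of coordinate $i$ is either a singleton in $E_i$ or a closed interval between consecutive points of $E_i$. For a cell $J$ with midpoint $s_J$, define the affine function

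$$\ell_{i,J}(s)=\sum_{e\in E_i}\operatorname{sgn}(s_J-e)\,(s-e),\qquad\operatorname{sgn}(0)=0 .$$

Termwise comparison shows that $\ell_{i,J}\le f_i$, with equality exactly on $J$. The *lift* of a grid box $R=\prod_i[l_i,u_i]$ is the polyhedron

$$\widehat R=\bigl\{(x,y):y_i\ge\ell_{i,J}(x_i)\text{ for all }i\text{ and all cells }J\text{ of coordinate }i\text{ disjoint from }(l_i,u_i)\bigr\}.$$

**Lemma 6.** *Let $R$ be a grid box.*

1. *Every inequality defining $\widehat R$ is valid for $\Pi$.*
2. *If $(x,y)\in\Pi$ and $x\in\operatorname{int}R$, then $(x,y)\in\operatorname{int}\widehat R$.*
3. *If $x\in\mathcal D\setminus\operatorname{int}R$, then $(x,f(x))\notin\operatorname{int}\widehat R$.*

*Proof.* On $\Pi$ we have $y_i\ge f_i(x_i)\ge\ell_{i,J}(x_i)$, and the last inequality is strict when $x_i\notin J$. This proves parts 1 and 2.

In part 3, some $x_i$ lies outside $(l_i,u_i)$. Since $l_i,u_i\in E_i\cup\{\pm\infty\}$, the smallest cell containing $x_i$ is disjoint from $(l_i,u_i)$. The inequality of that cell is tight at $(x,f(x))$. ∎

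Let the oracles $C^k(\cdot)$ return grid boxes at all points outside $S^k$. By Lemma 2, every oracle that returns box-maximal sets qualifies. We assume no covering condition. Denote the lift of $C^k(x)$ by $\widehat C^k(x)$. The *lifted closures* are $\widehat P_0=\{(x,y)\in\Pi:x\in P\}$ and

$$\widehat P_{t+1}=\widehat P_t\cap\bigcap_{(x,y)\in\operatorname{ext}\widehat P_t}\ \bigcap_{k:\,x\notin S^k}\operatorname{conv}\bigl(\widehat P_t\setminus\operatorname{int}\widehat C^k(x)\bigr).\tag{7}$$

As in (1), the oracles are queried only at extreme points, and each convex hull involves one diagram.

By Lemma 6, $\widehat P_t\setminus\operatorname{int}\widehat C^k(x)$ is a union of fewer than $2\sum_im_i$ faces of $\widehat P_t$. Hence every $\widehat P_t$ is a polytope. Moreover, Balas's formulation for unions of polytopes [6] allows separation over each convex hull in (7) by one linear program. Its size is polynomial in $\sum_im_i$ and the size of the description of $\widehat P_t$.

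**Theorem 5 (Finite convergence).** *For every oracle family that returns grid boxes, the projection of $\widehat P_{2n+1}$ onto the $x$-variables equals $\operatorname{conv}Q$.*

*Proof.* By part 3 of Lemma 6, every $\widehat P_t$ contains $(x,f(x))$ for all $x\in Q$. So the projection contains $\operatorname{conv}Q$.

For the converse, we prove by induction on $t$ that $\widehat P_t\cap G$ projects into $\operatorname{conv}Q$ for every face $G$ of $\Pi$ with $\dim G<t$. For $t=0$, only the empty face qualifies. Assume the claim for $t$, and let $\dim G\le t$. If all vertices of $\widehat P_t\cap G$ project into $Q$, we are done.

Otherwise, $\widehat P_t\cap G$ has a vertex $(x,y)$ with $x\notin S^k$ for some $k$. Because $\widehat P_t\cap G$ is a face of $\widehat P_t$, this point is a vertex of $\widehat P_t$. By (7), any $p\in\widehat P_{t+1}\cap G$ is a convex combination, with positive weights, of points $p^j\in\widehat P_t\setminus\operatorname{int}\widehat C^k(x)$. Since $G$ is a face of $\Pi$, every $p^j$ lies in $G$.

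By part 1 of Lemma 6, each $p^j$ satisfies with equality some defining inequality of $\widehat C^k(x)$, and this inequality is valid for $\Pi$. By part 2, it is strict at $(x,y)\in G$. Thus $p^j$ lies in a proper face of $G$, whose dimension is less than $t$. By induction, every $p^j$ projects into $\operatorname{conv}Q$, and hence so does $p$.

Taking $G=\Pi$, which has dimension at most $2n$, completes the proof. ∎

**Remark 1.** A linear number of rounds is necessary, by a standard example [10]. Let

$$S^k=\{x\in[0,1]^n:x_k\in\{0,1\}\},\qquad P=\Bigl\{x\in[0,1]^n:\sum_i|x_i-\tfrac12|\le\tfrac{n-1}2\Bigr\}.$$

Then $Q=\emptyset$, and $\Pi$ is a copy of the unit cube, so $\widehat P_t$ contains a copy of $\Gamma^t(P)$. By induction, $\Gamma^t(P)$ contains every point of $\{0,\frac12,1\}^n$ with more than $t$ coordinates equal to $\frac12$. Thus (7) needs at least $n$ rounds.

## 6. Conclusion

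We have replaced the limit theorem of Qiu and Davarnia by sharp quantitative statements. Box-maximal DD-free sets give the rate $1/t$. In the worst case, their rank is optimal up to an absolute constant among all methods that convexify one diagram at a time in the original variables. The same order holds for classical intersection cuts and for individual cuts. One extra variable per coordinate turns asymptotic convergence into exact convergence in $2n+1$ rounds.

Theorem 2 uses infeasible as well as feasible bases, so it does not cover a method that cuts only from the current optimal basis. We also do not know whether its factor $n^2$ is necessary.

## References

[1] M. Aprile, M. Conforti, M. Di Summa. Binary extended formulations and sequential convexification. arXiv:2106.00354.

[2] R. J. Aumann, S. Hart. Bi-convexity and bi-martingales. *Israel J. Math.* 54 (1986).

[3] G. Averkov. On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526.

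[4] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74 (2008).

[5] E. Balas. Intersection cuts—a new type of cutting planes for integer programming. *Oper. Res.* 19 (1971).

[6] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89 (1998).

[7] A. Basu, M. Conforti, M. Di Summa, H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023.

[8] D. Bienstock, C. Chen, G. Muñoz. Outer-product-free sets for polynomial optimization and oracle-based cuts. *Math. Program.* 183 (2020).

[9] B. Chen, S. Küçükyavuz, S. Sen. Finite disjunctive programming characterizations for general mixed-integer linear programs. *Oper. Res.* 59 (2011).

[10] W. Cook, S. Dash. On the matrix-cut rank of polyhedra. *Math. Oper. Res.* 26 (2001).

[11] W. Cook, R. Kannan, A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Program.* 47 (1990).

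[12] G. Cornuéjols, V. Patil. A hereditary property of cutting plane procedures. arXiv:2609.02038.

[13] S. Dash, O. Günlük, R. Hildebrand. Binary extended formulations. arXiv:1801.01208.

[14] A. Del Pia, R. Weismantel. On convergence in mixed integer programming. *Math. Program.* 135 (2012).

[15] I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Math. Dokl.* 8 (1967).

[16] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952).

[17] R. G. Jeroslow. A cutting-plane game for facial disjunctive programs. *SIAM J. Control Optim.* 18 (1980).

[18] R. V. Kohn, S. Serfaty. A deterministic-control-based approach to motion by curvature. *Comm. Pure Appl. Math.* 59 (2006).

[19] J. H. Owen, S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Math. Program.* 89 (2001).

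[20] M. Porembski. Finitely convergent cutting planes for concave minimization. *J. Global Optim.* 20 (2001).

[21] J. Qiu, D. Davarnia. Intersection cuts for mixed-integer nonlinear programs via decision-diagram-free sets. arXiv:2611.19197.
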